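\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\G}{\mathscr{G}}
\newcommand{\Net}{\mathscr{N}}
\newcommand{\tNet}{\widetilde{\mathscr{N}}}
\newcommand{\Err}{\widehat{\mathscr{E}}}
\newcommand{\Emp}{\mathscr{E}_{N,J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\wid}{width}

\title{A Short Proof of the DeepONet Approximation Theorem\\
for a Class of Singularly Perturbed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solutions of convection-diffusion problems develop a boundary layer when
the diffusion parameter is small. A theorem of Du, Huang and Li states
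that, in one dimension, shallow ReLU DeepONets still approximate the
solution operator at a rate independent of this parameter. We give a short,
self-contained proof. A single linear interpolation operator serves all
right-hand sides, so the mean square error is an explicit sum over Fourier
modes, and two elementary lemmas bound its terms. The resulting estimate
holds at every point of the interval and needs a narrower trunk net. Bounds
for the empirical risk and the generalization gap follow in a few lines.
\end{abstract}

\section{Introduction}

Singularly perturbed problems describe processes, such as transport at high
P\'eclet number, in which a small parameter $\eps$ multiplies the highest
derivative. Their solutions vary rapidly inside thin layers, and an error
estimate is useful only if it survives the limit $\eps\to0$. The classical
theory of such estimates is presented in the books of Roos et al.\
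\cite{RST} and Lin\ss\ \cite{Linss}.

Deep operator networks (DeepONets) were introduced by Lu et al.\ \cite{Lu}
to approximate maps between function spaces. Lanthaler et al.\ \cite{LMK}
analyzed them by splitting the error into encoding, approximation and
reconstruction parts. Deng et al.\ \cite{Deng} obtained rates by
interpolating the input, solving the equation and interpolating the output.
For singularly perturbed problems, $\eps$-uniform DeepONet estimates were
given by Du, Huang and Li \cite{DHL}. Later work includes robust expression
rates for solutions of reaction-diffusion problems \cite{OSX,RSX} and
experiments with trunk bases adapted to the layer \cite{CK}. We know of no
second proof of the estimates in \cite{DHL}.

In this paper we consider the problem of \cite{DHL},
\begin{equation}\label{bvp}
\left\{\begin{array}{l}
-\eps u''+bu'+cu=f,\quad x\in(0,1),\\
u(0)=u(1)=0,
\end{array}\right.
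\end{equation}
where $0<\eps\le1$, $b,c\in C^1([0,1])$ and $b\ge\alpha>0$. No sign
condition is placed on $c$. As in \cite{DHL}, the weak solution operator
$\G:f\mapsto u$ is assumed to be well defined and Lipschitz continuous on
$L^2([0,1])$. Since it is linear, this means that
\begin{equation}\label{lip}
\|\G f\|_{L^2}\le\Lambda\|f\|_{L^2}.
\end{equation}
Constants hidden in $\lesssim$ depend only on $\alpha$, $\Lambda$,
$\|b\|_{C^1}$ and $\|c\|_{C^1}$.

Our subject is the main approximation theorem, \cite[Theorem~3.1]{DHL}.
(All numbering and comments refer to the arXiv version of June 2023.) Its
original proof quotes the error decomposition and the encoding estimate of
\cite{LMK}. It then orthogonalizes the solutions for the first Fourier
modes, bounds a projection error under the push-forward measure, and
approximates the orthogonalized functions by means of a quoted
interpolation estimate on a Shishkin mesh. The constant in that estimate
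depends on the right-hand side, so it would also have to be followed
through the frequencies and the orthogonalization.

We use none of these steps. Our network is $I\G T$, where $T$ is a
truncated discrete Fourier expansion and $I$ is piecewise linear
interpolation. On a low mode its error is an interpolation error, and on a
high mode its error is bounded. Summing over the modes proves the theorem.
The required regularity comes from one first-order equation for $u''$, with
no splitting of $u$ into smooth and layer parts. The interpolation estimate
is one computation, valid on every cell of the mesh.

The individual tools are known, although we prove everything we use. The
form $I\G T$ follows the pattern of \cite{Deng}. The discrete Fourier
decoder and the eigenvalue tail bound appear in \cite{LMK,DHL}, as does the
ReLU form of a linear branch net in \cite{DHL}. The derivative bound is of
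the type proved by Kellogg and Tsan \cite{KT}. The knots are in the spirit
of Bakhvalov \cite{Bakh}, and the interpolation argument is de Boor's
equidistribution principle \cite{deBoor}, as used for layer problems in
\cite{Linss}. What we add is the short route from \eqref{lip} to the
theorem, and the sharper statement that it gives.

Section~\ref{sec:pre} fixes the notation and proves the a priori estimate.
Section~\ref{sec:app} completes the proof of the approximation theorem.
Section~\ref{sec:gen} treats the generalization gap and the empirical risk,
and Section~\ref{sec:con} concludes. The Appendix justifies two remarks on
the statements in \cite{DHL} and is not used in any proof.

\section{Preliminaries}\label{sec:pre}

\subsection{DeepONets}

A ReLU network of depth $1$ is a map
$\mathcal A_2\circ\ReLU\circ\mathcal A_1$ with $\mathcal A_1,\mathcal A_2$
affine. Its width is the largest dimension of a layer. A DeepONet with
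sensors $x_s=s/m$, $s=1,\dots,m$, consists of a branch net
$\boldsymbol\beta:\mathbb R^m\to\mathbb R^p$ and a trunk net
$\boldsymbol\tau:\mathbb R\to\mathbb R^{p+1}$, combined as
\begin{equation}\label{don}
\Net(f)(x)=\tau_0(x)+\sum_{j=1}^p
\beta_j\big(f(x_1),\dots,f(x_m)\big)\,\tau_j(x).
\end{equation}
Following \cite{DHL}, we take $m=2M+1$ and $p=2K+1$. We put
$L=\min\{K,M\}$.

\subsection{Prior Estimate}

The relation $\eps u''=bu'+cu-f$ shows that $u=\G f$ belongs to
$C^2([0,1])$ if $f$ is continuous, and to $C^3([0,1])$ if $f\in C^1([0,1])$.

\begin{lemma}\label{lem:prior}
For $f\in C([0,1])$, the function $u=\G f$ satisfies
\begin{equation}\label{sup}
\|u\|_\infty+\eps|u'(1)|\lesssim\|f\|_\infty.
\end{equation}
If $f\in C^1([0,1])$, then also
\begin{equation}\label{second}
|u''(x)|\lesssim\|f\|_{C^1}\big(1+\eps^{-2}e^{-\alpha(1-x)/\eps}\big).
\end{equation}
\end{lemma}

\begin{proof}
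The flux $z=bu-\eps u'$ satisfies $z'=f+(b'-c)u$ and
$\int_0^1z=\int_0^1bu$. By \eqref{lip},
\[
\|z\|_\infty\le\Big|\int_0^1z\Big|+\int_0^1|z'|\lesssim\|f\|_\infty.
\]
We have $z=bu$ at an interior maximum of $|u|$, and $z(1)=-\eps u'(1)$.
This proves \eqref{sup}.

Now differentiate \eqref{bvp} and substitute $u'=(f-cu+\eps u'')/b$. With
$r=(b'+c)/b$, the function $w=u''$ solves
\[
-\eps w'+(b+\eps r)w=g,\qquad g=f'-c'u-r(f-cu).
\]
Thus $w(x)=R(x,1)w(1)+\eps^{-1}\int_x^1R(x,t)g(t)\,dt$, where
$R(x,t)=\exp\big(-\int_x^t(b/\eps+r)\big)$. Since $b\ge\alpha$,
\begin{equation}\label{ode}
|w(x)|\le e^{\|r\|_\infty}
\big(|w(1)|\,e^{-\alpha(1-x)/\eps}+\|g\|_\infty/\alpha\big).
\end{equation}
By \eqref{sup}, $\|g\|_\infty\lesssim\|f\|_{C^1}$ and
$|w(1)|=\eps^{-1}|b(1)u'(1)-f(1)|\lesssim\eps^{-2}\|f\|_\infty$. This
proves \eqref{second}.
\end{proof}

\section{Approximation Error}\label{sec:app}

For a probability measure $\mu$ on the inputs, the approximation error of
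$\Net$ is
\[
\Err(\Net)=\Big(\E_{f\sim\mu}\|\G f-\Net(f)\|_{L^2}^2\Big)^{1/2}.
\]

\subsection{Error Estimate}

As in \cite{DHL}, $\mu$ is the centered Gaussian measure with covariance
kernel $\sum_{n\in\mathbb Z}e^{-|x-y-n|^2/2l^2}$, where $l>0$. Its
Karhunen--Lo\`eve expansion is
\[
f=\sum_{k\in\mathbb Z}\sqrt{\lambda_k}\,\xi_k\phi_k,\qquad
\lambda_k=\sqrt{2\pi}\,l\,e^{-2\pi^2l^2k^2},\qquad
\phi_k(x)=e^{2\pi ikx}.
\]
Here the $\xi_k$ are centered Gaussian variables with
$\E\,\xi_j\overline{\xi_k}=\delta_{jk}$, and $\xi_{-k}=\overline{\xi_k}$
because $f$ is real. Linear maps are extended complex-linearly. Since
$\sum_k\sqrt{\lambda_k}<\infty$, the series converges in mean square in
$C([0,1])$. Hence every bounded linear functional $\Phi$ on $C([0,1])$
satisfies
\begin{equation}\label{modes}
\E|\Phi(f)|^2=\sum_{k\in\mathbb Z}\lambda_k|\Phi(\phi_k)|^2.
\end{equation}
Also, for every integer $n\ge0$,
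\begin{equation}\label{tail}
\sum_{|k|>n}\lambda_k
\le2\sqrt{2\pi}\,l\int_0^\infty e^{-2\pi^2l^2(n^2+t^2)}\,dt
=e^{-2\pi^2l^2n^2}.
\end{equation}

We prove the following pointwise estimate.

\begin{theorem}\label{thm:main}
Assume \eqref{lip}. For every integer $W\ge1$ there are a ReLU trunk net
with $W$ hidden neurons and a ReLU branch net with $2p$ hidden neurons,
both of depth $1$, whose operator network satisfies
\begin{equation}\label{main}
\Err(\Net)\le\sup_{x\in[0,1]}\Big(\E|\G f(x)-\Net(f)(x)|^2\Big)^{1/2}
\lesssim\frac{p+\sqrt l}{W^2}+e^{-\pi^2l^2L^2}.
\end{equation}
\end{theorem}

Given $\eta>0$, put $a=(1+\sqrt l/p)^{1/2}$ and choose
$W=\lceil a(p/\eta)^{1/2}\rceil$. Then $(p+\sqrt l)/W^2\le\eta$. The trunk
net has width $\max\{W,p+1\}$, and
$(p/\eta)^{1/2}\le\max\{1,(p/\eta)^{1/(2-\gamma)}\}$ for $0\le\gamma<1$.
This gives the theorem of Du, Huang and Li, now including the endpoint
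$\gamma=0$.

\begin{theorem}[cf.\ {\cite[Theorem~3.1]{DHL}}]\label{thm:dhl}
Assume \eqref{lip}, and let $\eta>0$ and $\gamma\in[0,1)$. There are ReLU
nets of depth $1$ with
\[
\wid(\boldsymbol\tau)\le2a\max\big\{p,(\eta/p)^{\frac1{\gamma-2}}\big\},
\qquad \wid(\boldsymbol\beta)\le\max\{m,2p\},
\]
whose operator network satisfies
\[
\Err(\Net)\lesssim\eta+e^{-\pi^2l^2K^2}+e^{-\pi^2l^2M^2}.
\]
\end{theorem}

For $\eta=p^{-n}$ with $n>0$, the trunk net has at most $2ap^{(n+1)/2}$
hidden neurons, which gives \cite[Theorem~3.2]{DHL}.

\begin{remark}\label{rem:l}
The constant in the error bound is independent of $m$, $p$, $\eta$, $\eps$
and $l$. The factor $a$ in the width is at most $\sqrt2$ whenever
$l\le p^2$, in particular for all $l\le1$, and it never exceeds
$(1+\sqrt l)^{1/2}$. In \cite[Remark~3.2]{DHL} hidden constants are
declared independent of $l$. As $l\to\infty$ this cannot hold for the width
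and the error at once: Appendix~\ref{app:l} shows that growth of the width
like $l^{1/4}$ is necessary.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

The function
\[
\theta(x)=x+e^{-\alpha(1-x)/(2\eps)}
\]
is increasing and convex, and $\theta(1)-\theta(0)\le2$. Choose knots
$0=t_0<\dots<t_W=1$ at which the values of $\theta$ are equally spaced, and
let $I$ be piecewise linear interpolation at these knots. Clearly
$\|Iu\|_\infty\le\|u\|_\infty$.

\begin{lemma}\label{lem:int}
For $f\in C^1([0,1])$ we have
$\|\G f-I\G f\|_\infty\lesssim W^{-2}\|f\|_{C^1}$.
\end{lemma}

\begin{proof}
Let $u=\G f$, and let $x$ lie between consecutive knots $s<t$. Then
\[
Iu(x)-u(x)=\int_s^t
\frac{(\min\{x,y\}-s)(t-\max\{x,y\})}{t-s}\,u''(y)\,dy,
\]
and the kernel lies between $0$ and $t-y$. By \eqref{second},
$|u''|\lesssim\|f\|_{C^1}(\theta')^2$. By convexity,
$(t-y)\theta'(y)\le\theta(t)-\theta(y)\le2/W$. Therefore
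\[
|Iu(x)-u(x)|\lesssim\|f\|_{C^1}\,\frac2W\int_s^t\theta'(y)\,dy
\le\frac4{W^2}\|f\|_{C^1}.\qedhere
\]
\end{proof}

Define
\[
\Net=I\G T,\qquad
Tf=\sum_{|j|\le L}
\Big(\frac1m\sum_{s=1}^mf(x_s)\overline{\phi_j(x_s)}\Big)\phi_j.
\]

\emph{The operator $\Net$ is a DeepONet of the stated size.}
Let $\psi_1,\dots,\psi_p$ be the functions $1$, $\cos2\pi jx$,
$\sin2\pi jx$ with $1\le j\le K$. For real $f$ we have
$Tf=\sum_j(A\mathbf f)_j\psi_j$, where $\mathbf f=(f(x_s))_{s=1}^m$ and $A$
is a real $p\times m$ matrix. So $\Net$ has the form \eqref{don} with
\[
\boldsymbol\beta(\mathbf f)=\ReLU(A\mathbf f)-\ReLU(-A\mathbf f),\qquad
\tau_0=0,\qquad \tau_j=I\G\psi_j.
\]
Each $\tau_j$ is continuous, is linear between the knots and vanishes at
$0$. All of them are therefore linear combinations of the same $W$ neurons
$\ReLU(x-t_0),\dots,\ReLU(x-t_{W-1})$.

\emph{The error.}
The coefficient of $\phi_j$ in $T\phi_k$ is $1$ if $j\equiv k\pmod m$, and
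$0$ otherwise. Since $2L+1\le m$,
\begin{equation}\label{alias}
T\phi_k=\phi_k\quad\text{for }|k|\le L,\qquad
T\phi_k\in\{0,\phi_{-L},\dots,\phi_L\}\quad\text{for all }k.
\end{equation}
Lemma~\ref{lem:int} for the low modes and \eqref{sup} for the high modes
now give
\[
\|(\G-\Net)\phi_k\|_\infty\lesssim
\begin{cases}(1+|k|)\,W^{-2},&|k|\le L,\\ 1,&|k|>L.\end{cases}
\]
Fix $x$ and apply \eqref{modes} to $\Phi(f)=\G f(x)-\Net(f)(x)$, which is
bounded by \eqref{sup}. Using $1+L\le p$, and then \eqref{tail} with $n=0$
and $n=L$, we obtain
\[
\E|\G f(x)-\Net(f)(x)|^2
\lesssim\frac1{W^4}\Big(\lambda_0+p^2\sum_{k\ne0}\lambda_k\Big)
+\sum_{|k|>L}\lambda_k
\lesssim\frac{l+p^2}{W^4}+e^{-2\pi^2l^2L^2}.
\]
This is the second inequality in \eqref{main}. The first follows by
integrating over $x$. \qed

\section{Generalization Capability}\label{sec:gen}

The proof of the approximation theorem is complete. We add short proofs of
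the sampling estimates of \cite[Section~4]{DHL}. Let $F_1,\dots,F_N$ be
independent samples from $\mu$. Let $0=y_0<\dots<y_J=1$ be any mesh with
$\omega_j=y_j-y_{j-1}\le2/J$; the Shishkin mesh used in \cite{DHL} is one
example. The empirical risk and the generalization gap are
\[
\Emp(\Net)=\Big(\frac1N\sum_{n=1}^N\sum_{j=1}^J
\omega_j|\G F_n(y_j)-\Net(F_n)(y_j)|^2\Big)^{1/2},\qquad
\mathscr E_{gen}(\Net)=\E\big|\Err(\Net)-\Emp(\Net)\big|.
\]
Throughout, $\Net$ does not depend on the samples. The variance computation
in \cite{DHL} requires this as well.

\subsection{Main Results}

\begin{theorem}\label{thm:gap}
Let $\tNet$ be an operator with values in $C^1([0,1])$, and put
\[
B^4=\E\|\G f-\Net(f)\|_{L^2}^4,\qquad
\delta^2=\sup_x\E|\Net(f)(x)-\tNet(f)(x)|^2,
\]
\[
V=\int_0^1\E\Big|\frac d{dx}\big(\G f-\tNet(f)\big)^2\Big|\,dx.
\]
If these are finite, then
$\mathscr E_{gen}(\Net)\le BN^{-1/4}+2\delta+(2V/J)^{1/2}$.
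\end{theorem}

Assumptions 4.1 and 4.2 of \cite{DHL} imply $B\lesssim1$,
$\delta\lesssim N^{-1/4}$ and
$V\lesssim\int_0^1(1+\eps^{-1}e^{-\alpha(1-x)/\eps})\,dx\lesssim1$. Under
them the gap is $\lesssim N^{-1/4}+J^{-1/2}$. This is the bound of
\cite[Theorem~4.1]{DHL} without its factor $\sqrt{\ln J}$.

\begin{theorem}\label{thm:risk}
Put $\rho=e^{-\pi^2l^2L^2}$. For all $N$ and $J$, the network constructed
for Theorem~\ref{thm:dhl} satisfies
\[
\E\,\Emp(\Net)\lesssim\eta+\rho,\qquad
\mathscr E_{gen}(\Net)\lesssim
\frac{\Err(\Net)}{N^{1/4}}+\eta+\frac{\rho}{J^{1/2}}.
\]
\end{theorem}

\begin{remark}\label{rem:risk}
Let $m\le p$, $\eta=p^{-n}$ and $J\ge2$. Then $\rho\le C(l)/m$, so the
second bound is at most a constant times
\begin{equation}\label{printed}
\frac{\Err(\Net)}{N^{1/4}}+p^{-n}+\frac{C(l)\sqrt{\ln J}}{mJ^{1/2}}.
\end{equation}
The proof of \cite[Theorem~4.2]{DHL} likewise bounds the gap by
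\eqref{printed}. Its statement gives \eqref{printed} as a bound for
$\E\,\Emp(\Net)$ itself, and in that form a term $\Err(\Net)$ has to be
added; see Appendix~\ref{app:risk}.
\end{remark}

\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{thm:gap}}

Put $S(\Net)=\big(\frac1N\sum_n\|\G F_n-\Net(F_n)\|_{L^2}^2\big)^{1/2}$.
As in \cite{DHL}, we pass from $\Err(\Net)$ to $\Emp(\Net)$ through
$S(\Net)$, $S(\tNet)$ and $\Emp(\tNet)$. The inequality
$|\sqrt s-\sqrt t|\le|s-t|^{1/2}$, Jensen's inequality and independence
give
\[
\E|\Err(\Net)-S(\Net)|
\le\big(\operatorname{Var}(S(\Net)^2)\big)^{1/4}\le BN^{-1/4}.
\]
Both $S$ and $\Emp$ are seminorms of $\G-\Net$, so replacing $\Net$ by
$\tNet$ changes each of them by at most $\delta$ in mean. Finally, every
$g\in C^1([0,1])$ satisfies
$|\int_0^1g-\sum_j\omega_jg(y_j)|\le\frac2J\int_0^1|g'|$. Taking
$g=(\G F_n-\tNet(F_n))^2$ gives
$\E|S(\tNet)-\Emp(\tNet)|\le(2V/J)^{1/2}$. \qed

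\subsubsection{Proof of Theorem \ref{thm:risk}}

The first bound follows from \eqref{main} and Jensen's inequality, because
$\sum_j\omega_j=1$. For the second, apply Theorem~\ref{thm:gap} with
$\tNet=\G T$.

The variable $e(x)=\G f(x)-\Net(f)(x)$ is a centered real Gaussian. By
Minkowski's inequality,
$B^2\le\int_0^1(\E\,e(x)^4)^{1/2}dx=\sqrt3\,\Err(\Net)^2$.

Lemma~\ref{lem:int}, together with \eqref{modes}, \eqref{tail} and
\eqref{alias}, gives $\delta^2\lesssim(\lambda_0+p^2)W^{-4}\lesssim\eta^2$.

For continuous $f$, the function $w=(\G f)'$ solves $-\eps w'+bw=f-c\,\G f$.
So \eqref{ode} with $r=0$ and \eqref{sup} give
$|(\G f)'(x)|\lesssim\|f\|_\infty\,\chi(x)$, where
$\chi(x)=1+\eps^{-1}e^{-\alpha(1-x)/\eps}$. Put $v=\G(f-Tf)$. By
\eqref{modes}, \eqref{tail} and \eqref{alias}, we have
$\E\,v(x)^2\lesssim\rho^2$ and $\E\,v'(x)^2\lesssim\rho^2\chi(x)^2$. The
Cauchy--Schwarz inequality yields
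$V\lesssim\rho^2\int_0^1\chi\lesssim\rho^2$. \qed

\section{Conclusion and Future Directions}\label{sec:con}

The $\eps$-uniform approximation theorem for DeepONets follows from a bound
on $u''$, one interpolation estimate and a sum over Fourier modes. The
argument controls the mean square error at every point, including inside
the layer, and removes the loss $\gamma$ from the width. The sum over modes
uses only linearity and stability in the maximum norm. An extension to
higher dimensions would therefore mainly require a substitute for
Lemma~\ref{lem:int} that a small trunk net can realize. Generalization
bounds for networks trained on the samples would need a further argument,
uniform over the class of networks.

\appendix
\section{Appendix}

\subsection{The Lower Bound in Remark \ref{rem:l}}\label{app:l}

\begin{lemma}
Fix the equation \eqref{bvp}, including $\eps$. There is $c_0>0$ such that,
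for all $l$, $m$ and $p$, every DeepONet whose ReLU trunk net has depth $1$
and $W$ hidden neurons satisfies $\Err(\Net)\ge c_0\sqrt l\,(W+1)^{-2}$.
\end{lemma}

\begin{proof}
All outputs of $\Net$ lie in the space $X$ of continuous piecewise linear
functions with a fixed set of at most $W$ breakpoints. Let $P$ be the
orthogonal projection of $L^2$ onto $X^\perp$, and let $u=\G\phi_0$. Then
\[
\Err(\Net)^2\ge\E\|P\G f\|_{L^2}^2
=\sum_k\lambda_k\|P\G\phi_k\|_{L^2}^2\ge\sqrt{2\pi}\,l\,\|Pu\|_{L^2}^2.
\]
If $u''$ vanished identically, the boundary conditions would force $u=0$,
which is impossible. So $|u''|\ge\kappa>0$ on some interval of length
$d>0$. The breakpoints cut this interval into at most $W+1$ pieces. On a
piece $[s,s+h]$, put $\zeta(x)=(x-s)^2(s+h-x)^2$. For $v\in X$, two
integrations by parts give
\[
\frac{\kappa h^5}{30}\le\Big|\int_s^{s+h}u''\zeta\Big|
=\Big|\int_s^{s+h}(u-v)\zeta''\Big|
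\le\Big(\frac{4h^5}5\Big)^{1/2}\|u-v\|_{L^2(s,s+h)}.
\]
Summing over the pieces and using the convexity of $h^5$, we get
$\|Pu\|_{L^2}^2\ge\kappa^2d^5/(720(W+1)^4)$.
\end{proof}

With $m$, $p$ and $\eta$ fixed, the error bound of Theorem~\ref{thm:dhl}
stays bounded as $l\to\infty$. Hence $W$ must grow at least like $l^{1/4}$.
The lemma also shows that the power $W^{-2}$ in \eqref{main} cannot be
improved.

\subsection{The Additional Term in Remark \ref{rem:risk}}\label{app:risk}

Fix $m$ and $l$. Suppose that for each $p\ge m$ some network with
$\Err(\Net)<\infty$ has $\E\,\Emp(\Net)$ bounded by a constant times
\eqref{printed}, for all $N$ and $J$. Let $N\to\infty$ and then
$J\to\infty$. The law of large numbers and Fatou's lemma give
$\Err(\Net)\lesssim p^{-n}$. On the other hand, $\Net(f)$ depends only on
$\mathbf f=(f(x_s))_{s=1}^m$, so
\[
\Err(\Net)^2\ge\E\big\|\G\big(f-\E[f\mid\mathbf f]\big)\big\|_{L^2}^2.
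\]
The right-hand side does not depend on $p$. It is positive, because $\G$ is
injective, all $\lambda_k$ are positive, and the Gaussian conditional mean
$\E[f\mid\mathbf f]$ lies in a fixed space of dimension at most $m$.
Letting $p\to\infty$ gives a contradiction.

\end{document}
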